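# A Short Proof of Strong Convergence for the Regularization Inertial Proximal Point Algorithm in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Kim and Buong on the regularization inertial proximal point algorithm. The problem consists of a monotone hemicontinuous variational inequality and finitely many inverse strongly monotone equations, assumed to have a common solution. The iterates converge strongly to the common solution of least norm whenever the regularization parameters $\alpha_n$ and the step sizes $c_n$ satisfy $\alpha_n\to0$, $\alpha_n/c_n\to0$ and $\sum c_n\alpha_n=\infty$, and the inertial term is $o(c_n\alpha_n)$. These hypotheses are weaker than the original ones. The proof rests on one inequality and uses no regularized solutions, no preliminary bound on the iterates and no auxiliary lemma on real sequences.

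## 1. Introduction

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $H$. We write $\to$ for strong convergence and $\rightharpoonup$ for weak convergence.

*Definition 1.1.* A mapping $A:K\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in K$. It is *hemicontinuous* if $A(x+s(y-x))\rightharpoonup Ax$ as $s\to0^+$ for all $x,y\in K$.

*Definition 1.2.* For $\lambda>0$, a mapping $A:K\to H$ is *$\lambda$-inverse strongly monotone* if
$$\langle Ax-Ay,x-y\rangle\ge\lambda\|Ax-Ay\|^2\quad\forall x,y\in K. \tag{1.1}$$
Such a mapping is monotone and Lipschitz continuous, hence hemicontinuous.

The following assumptions hold in the whole paper. The mapping $A:K\to H$ is monotone and hemicontinuous, each $A_i:K\to H$, $i=1,\dots,N$, is $\lambda_i$-inverse strongly monotone, and
$$\Omega:=\{u\in K:\ \langle Au,v-u\rangle\ge0\ \ \forall v\in K,\quad A_1u=\dots=A_Nu=0\}\ne\emptyset. \tag{1.2}$$
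The set $\Omega$ is closed and convex (Lemma 2.2), and $u^*$ denotes its element of least norm. We fix $0<\mu<1$ and put
$$B_\alpha=A+\alpha^\mu\sum_{i=1}^NA_i+\alpha I,\quad\alpha>0. \tag{1.3}$$

Kim and Buong [1] combined this regularization with the inertial proximal method of Alvarez and Attouch [2, 3]. Starting from $z_0,z_1\in K$, their algorithm determines $z_{n+1}\in K$ by
$$\langle c_nB_{\alpha_n}z_{n+1}+z_{n+1}-z_n-\gamma_n(z_n-z_{n-1}),\,v-z_{n+1}\rangle\ge0\quad\forall v\in K. \tag{1.4}$$
Their main result is as follows. (In [1] the hypothesis (1.2) is misprinted in the statement, with $F(T)$ in place of the set of common zeros.)

**Theorem 1.3** (see [1, Theorem 2.6]). *Put $b_n=c_n\alpha_n/(1+c_n\alpha_n)$ and suppose that*

(i) $0<c_0<c_n<C_0$, $\ 0\le\gamma_n<\gamma_0$, $\ 1\ge\alpha_n\searrow0$;

(ii) $\sum b_n=\infty$;

(iii) $\sum\gamma_nb_n^{-1}\|z_n-z_{n-1}\|<\infty$;

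(iv) $(\alpha_n-\alpha_{n+1})/(\alpha_nb_n)\to0$.

*Then the sequence given by (1.4) converges strongly to $u^*$.*

The argument of [1] follows the principle of iterative regularization [4]. It shows that the solutions $u_\alpha$ of the variational inequalities for $B_\alpha$ converge, estimates $\|u_\alpha-u_\beta\|$, and compares $z_n$ with $u_{\alpha_n}$ through a recursive inequality. The first step invokes a demiclosedness principle, and the last needs (iv). Tracking of regularized solutions remains a standard technique; see [5, 6] for recent work on other algorithms.

For a single maximal monotone operator, conditions like (iv) are known to be unnecessary; see Wang and Cui [7]. Error terms that are small relative to the regularization parameter appear in Boikanyo and Moroşanu [8]. The usual route to such results first bounds the iterates and then distinguishes two cases, settled by the lemmas of Xu [9] and Maingé [10]. Saejung and Yotkaew [11] packaged the two cases into one further lemma, which is the form used, for instance, in [12].

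In this paper we prove Theorem 1.3 directly. We look only at the steps where $\|z_n-u^*\|^2$ decreases by at most $\varepsilon c_n\alpha_n$. There are automatically infinitely many of them, so there are no cases to separate. At these steps a single inequality bounds the iterates and makes the residuals tend to zero. All other steps move closer to $u^*$. Thus the boundedness argument and all three sequence lemmas are dispensed with, as are the regularized solutions and the demiclosedness principle.

The ingredients have precedents. Passing to the most recent exceptional index is Maingé's device [10]. A decrease threshold proportional to the step is familiar from subgradient methods [13]. Weak limits are identified by Minty's argument [14]. Our contribution is their combination into a brief proof for (1.4). We also show that the estimate of $\|u_\alpha-u_\beta\|$ used in [1] fails in general (Remark 2.5), so the present proof closes a gap as well.

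## 2. Main Results

We begin with a classical existence theorem. It serves only to show that $z_{n+1}$ and $u_\alpha$ are well defined, and it plays no part in the convergence proof.

**Proposition 2.1** (see [15, 16]). *Let $T:K\to H$ be hemicontinuous, and let $T-\tau I$ be monotone for some $\tau>0$. Then exactly one $u\in K$ satisfies $\langle Tu,v-u\rangle\ge0$ for all $v\in K$.*

The next lemma is Minty's argument [14] applied to (1.2).

**Lemma 2.2.** *With $A_0=A$,*
$$\Omega=\{q\in K:\ \langle A_iv,q-v\rangle\le0\ \text{ for all }v\in K,\ i=0,\dots,N\}. \tag{2.1}$$

*Proof.* If $q\in\Omega$, monotonicity gives $\langle A_iv,q-v\rangle\le\langle A_iq,q-v\rangle\le0$.

Conversely, let $q$ belong to the right-hand side. Replace $v$ by $q+s(v-q)$, divide by $s$ and let $s\to0^+$. This gives $\langle A_iq,q-v\rangle\le0$ for all $v\in K$, which for $i=0$ is the variational inequality in (1.2). For $i\ge1$, take $v\in\Omega$ and use (1.1) to get $\lambda_i\|A_iq\|^2\le\langle A_iq,q-v\rangle\le0$. $\square$

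By (2.1), $\Omega$ is closed and convex. Hence $u^*$, the projection of $0$ onto $\Omega$, exists and satisfies
$$\langle u^*,q-u^*\rangle\ge0\quad\forall q\in\Omega. \tag{2.2}$$

The form of the inertial term is irrelevant to the proof, so we replace it by an arbitrary vector $e_n$.

**Theorem 2.3.** *Let $\alpha_n,c_n>0$ and $e_n\in H$, and put $t_n=c_n\alpha_n$. Assume that*
$$\alpha_n\to0,\qquad\frac{\alpha_n}{c_n}\to0,\qquad\sum_{n=1}^\infty t_n=\infty,\qquad\frac{\|e_n\|}{t_n}\to0. \tag{2.3}$$
*If $\{z_n\}\subset K$ satisfies*
$$\langle c_nB_{\alpha_n}z_{n+1}+z_{n+1}-z_n-e_n,\,v-z_{n+1}\rangle\ge0\quad\forall v\in K,\ n\ge1, \tag{2.4}$$
*then $z_n\to u^*$.*

*Proof.* Put $d_n=\|z_n-u^*\|^2$ and $w_n=e_n/t_n$, so that $w_n\to0$. Divided by $c_n$, inequality (2.4) reads
$$\langle Az_{n+1}+r_n,\,z_{n+1}-v\rangle\le0,\qquad r_n:=\alpha_n(z_{n+1}-w_n)+\alpha_n^\mu\sum_{i=1}^NA_iz_{n+1}+\frac{z_{n+1}-z_n}{c_n}. \tag{2.5}$$
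Take $v=u^*$ and multiply by $2/\alpha_n$. Since $u^*\in\Omega$, we have $\langle Az,z-u^*\rangle\ge0$ and $\langle A_iz,z-u^*\rangle\ge\lambda_i\|A_iz\|^2$ for all $z\in K$. Also, $2\langle z_{n+1}-z_n,z_{n+1}-u^*\rangle=\|z_{n+1}-z_n\|^2+d_{n+1}-d_n$. Therefore
$$2\langle z_{n+1}-w_n,z_{n+1}-u^*\rangle+\frac{2}{\alpha_n^{1-\mu}}\sum_{i=1}^N\lambda_i\|A_iz_{n+1}\|^2+\frac{\|z_{n+1}-z_n\|^2}{t_n}\le\frac{d_n-d_{n+1}}{t_n}. \tag{2.6}$$

Fix $\varepsilon>0$, and let $J$ be the set of $n$ for which the right-hand side of (2.6) is at most $\varepsilon$. For $n\notin J$ we have $d_{n+1}<d_n-\varepsilon t_n$. Since $d_n\ge0$ and $\sum t_n=\infty$, the set $J$ is infinite. Moreover, $d_{n+1}\le d_{m+1}$ when $m$ is the largest element of $J$ not exceeding $n$. Thus
$$\limsup_{n\to\infty}d_n\le L:=\limsup_{n\in J,\ n\to\infty}d_{n+1}. \tag{2.7}$$

From now on $n\in J$, so the left-hand side of (2.6) is at most $\varepsilon$. Its first term equals $2\|z_{n+1}-\frac12(u^*+w_n)\|^2-\frac12\|u^*-w_n\|^2$, and its other two terms are nonnegative. Hence $z_{n+1}$ and those two terms are bounded along $J$. This gives
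$$\|A_iz_{n+1}\|^2=O(\alpha_n^{1-\mu}),\qquad\frac{\|z_{n+1}-z_n\|^2}{c_n^2}=O\Big(\frac{\alpha_n}{c_n}\Big),$$
so $A_iz_{n+1}\to0$ for $i\ge1$ and $r_n\to0$ along $J$.

Choose a subsequence of $J$ along which $d_{n+1}\to L$ and $z_{n+1}\rightharpoonup q$. Then $q\in K$, because $K$ is weakly closed. For $v\in K$ and $i\ge1$, monotonicity and (2.5) yield
$$\langle Av,z_{n+1}-v\rangle\le-\langle r_n,z_{n+1}-v\rangle\to0,\qquad\langle A_iv,z_{n+1}-v\rangle\le\langle A_iz_{n+1},z_{n+1}-v\rangle\to0.$$
So $q\in\Omega$ by Lemma 2.2. Finally, keeping only the first term of (2.6) and using (2.2), we get
$$\varepsilon\ge2d_{n+1}+2\langle u^*-w_n,z_{n+1}-u^*\rangle\to2L+2\langle u^*,q-u^*\rangle\ge2L.$$
By (2.7), $\limsup d_n\le\varepsilon/2$. As $\varepsilon$ was arbitrary, $z_n\to u^*$. $\square$

In [1] the point $u^*$ is introduced as the limit of the regularized solutions. That description also follows from Theorem 2.3.

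**Theorem 2.4.** *For every $\alpha>0$, exactly one $u_\alpha\in K$ satisfies $\langle B_\alpha u_\alpha,v-u_\alpha\rangle\ge0$ for all $v\in K$. Moreover, $u_\alpha\to u^*$ as $\alpha\to0^+$.*

*Proof.* Proposition 2.1 gives existence and uniqueness. Given $\alpha_n\to0^+$, take any $z_1\in K$ and set
$$z_{n+1}=u_{\alpha_n},\qquad e_n=z_{n+1}-z_n,\qquad c_n=\frac{1+n\|e_n\|}{\alpha_n}.$$
Then (2.4) holds, and $t_n\ge1$, $\alpha_n/c_n\le\alpha_n^2$, $\|e_n\|/t_n\le1/n$. Theorem 2.3 gives $u_{\alpha_n}\to u^*$. $\square$

*Remark 2.5.* Theorem 2.4 recovers parts (i) and (ii) of [1, Theorem 2.4]. Part (iii), on which the convergence proof in [1] relies, asserts that
$$\|u_\alpha-u_\beta\|\le M\frac{|\alpha-\beta|}{\alpha}\quad\forall\alpha,\beta>0 \tag{2.8}$$
for some constant $M$. The following example, which is not needed for our results, shows that this can fail for every $\mu\in(0,1)$.

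Let $K=H$ be the complex space $\ell^2$ with the real inner product $\operatorname{Re}\sum x_k\overline{y_k}$, and let $N=1$. For $k\ge1$ put $p_k=2^{-k}$, $\theta_k=4^{-k}$ and $s_k=\theta_k^{2/(1-\mu)}$, so that $s_k^\mu\theta_k^2=s_k$. Define
$$(Ax)_k=-\mathrm{i}\,\theta_ks_k^\mu(x_k-p_k),\qquad(A_1x)_k=(\theta_k^2+\mathrm{i}\,\theta_k)(x_k-p_k).$$
The mapping $A$ is continuous and monotone, since its linear part is bounded and skew. The mapping $A_1$ is $\frac12$-inverse strongly monotone, since $|\theta_k^2+\mathrm{i}\theta_k|^2\le2\theta_k^2$. Also $\Omega=\{p\}$.

Solving $B_\alpha u_\alpha=0$ gives
$$(u_\alpha)_k=p_k-\frac{\alpha p_k}{D_k(\alpha)},\qquad D_k(\alpha)=\alpha+\alpha^\mu\theta_k^2+\mathrm{i}\,\theta_k(\alpha^\mu-s_k^\mu).$$
Here $D_k(s_k)=2s_k$ and $D_k'(s_k)=1+\mu+\mathrm{i}\mu/\theta_k$. Consequently,
$$s_k\left|\frac{d}{d\alpha}(u_\alpha)_k\right|_{\alpha=s_k}=\frac{p_k}{4}\left|1-\mu-\frac{\mathrm{i}\mu}{\theta_k}\right|\ge\frac{\mu\,2^k}{4}\to\infty.$$
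Taking $\alpha=s_k$ and $\beta\to s_k$ in (2.8) would bound the left-hand side by $M$ for all $k$. So (2.8) is false for these mappings.

We now return to the algorithm (1.4).

**Theorem 2.6.** *Let $\alpha_n,c_n>0$, $\gamma_n\ge0$ and $z_0,z_1\in K$. Then (1.4) defines a unique sequence $\{z_n\}\subset K$. It converges strongly to $u^*$ provided that*
$$\alpha_n\to0,\qquad\frac{\alpha_n}{c_n}\to0,\qquad\sum_{n=1}^\infty c_n\alpha_n=\infty,\qquad\frac{\gamma_n\|z_n-z_{n-1}\|}{c_n\alpha_n}\to0. \tag{2.9}$$
*In particular, Theorem 1.3 holds, even without condition (iv).*

*Proof.* Put $e_n=\gamma_n(z_n-z_{n-1})$. Proposition 2.1, applied to $x\mapsto c_nB_{\alpha_n}x+x-z_n-e_n$, determines $z_{n+1}$ uniquely. Under (2.9), Theorem 2.3 gives $z_n\to u^*$.

Now assume conditions (i)–(iii) of Theorem 1.3. By (i), $\alpha_n\to0$ and $\alpha_n/c_n\le\alpha_n/c_0\to0$. Since $b_n\le c_n\alpha_n$, conditions (ii) and (iii) imply the third and fourth conditions of (2.9), respectively. $\square$

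*Remark 2.7.* Condition (2.9) requires neither monotonicity of $\{\alpha_n\}$ nor upper bounds on $\{c_n\}$ and $\{\gamma_n\}$. It also covers the choice
$$c_n=1,\qquad\alpha_n=\frac1n,\qquad\gamma_n=\frac{1}{n^2(1+\|z_n-z_{n-1}\|)},$$
which Theorem 1.3 excludes because the quotient in (iv) is identically $1$.

## References

[1] J. K. Kim and N. Buong, "Regularization inertial proximal point algorithm for monotone hemicontinuous mapping and inverse strongly monotone mappings in Hilbert spaces," *Journal of Inequalities and Applications*, vol. 2010, Article ID 451916, 10 pages, 2010.

[2] F. Alvarez, "On the minimizing property of a second order dissipative system in Hilbert spaces," *SIAM Journal on Control and Optimization*, vol. 38, no. 4, pp. 1102–1119, 2000.

[3] F. Alvarez and H. Attouch, "An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping," *Set-Valued Analysis*, vol. 9, no. 1-2, pp. 3–11, 2001.

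[4] A. B. Bakushinskii, "Methods for the solution of monotone variational inequalities that are based on the principle of iterative regularization," *USSR Computational Mathematics and Mathematical Physics*, vol. 17, no. 6, pp. 12–24, 1977.

[5] Z. Chen, "A unifying view of anchoring via operator-side Tikhonov regularization," arXiv:2605.30905, 2026.

[6] S. Qu, J. Peypouquet, and M. Staudigl, "Inertial forward-backward algorithm with exterior penalization and Tikhonov regularization," arXiv:2607.09495, 2026.

[7] F. Wang and H. Cui, "On the contraction-proximal point algorithms with multi-parameters," *Journal of Global Optimization*, vol. 54, pp. 485–491, 2012.

[8] O. A. Boikanyo and G. Moroşanu, "A proximal point algorithm converging strongly for general errors," *Optimization Letters*, vol. 4, pp. 635–641, 2010.

[9] H.-K. Xu, "Iterative algorithms for nonlinear operators," *Journal of the London Mathematical Society*, vol. 66, pp. 240–256, 2002.

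[10] P.-E. Maingé, "Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization," *Set-Valued Analysis*, vol. 16, pp. 899–912, 2008.

[11] S. Saejung and P. Yotkaew, "Approximation of zeros of inverse strongly monotone operators in Banach spaces," *Nonlinear Analysis*, vol. 75, pp. 742–750, 2012.

[12] P. Chaipunya and F. Kohsaka, "The proximal point method and its two variants for monotone vector fields in Hadamard spaces," arXiv:2605.01354, 2026.

[13] N. Z. Shor, *Minimization Methods for Non-Differentiable Functions*, Springer, Berlin, Germany, 1985.

[14] G. J. Minty, "Monotone (nonlinear) operators in Hilbert space," *Duke Mathematical Journal*, vol. 29, pp. 341–346, 1962.

[15] F. E. Browder, "Nonlinear monotone operators and convex sets in Banach spaces," *Bulletin of the American Mathematical Society*, vol. 71, pp. 780–785, 1965.

[16] P. Hartman and G. Stampacchia, "On some non-linear elliptic differential-functional equations," *Acta Mathematica*, vol. 115, pp. 271–310, 1966.
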